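# Batched Classification with Bandit Feedback: Optimal Rates in the Realizable Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much adaptivity is needed for multiclass classification with bandit feedback. Instances are i.i.d., labels come from an unknown member of a concept class, and the learner is told only whether its predictions were right. The $T$ rounds are split into $r$ batches, and feedback is withheld until the end of each batch.

For batch sizes fixed in advance, we find the optimal growth in $T$ of the number of mistakes for every non-degenerate learnable class. Only two rates occur: $T^{1/r}$, as under full information, and $T^{1/(\lfloor r/2\rfloor+1)}$. A combinatorial parameter, the *fork number*, decides between them.

We then determine the worst-case dependence on the number of labels $K$. For classes of bandit DS dimension $B$, a mistake bound of $\rho B$ takes $\Theta(\log_\rho(T/B)\cdot\log_\rho(\rho K))$ batches, for $\rho$ between $\operatorname{polylog}T$ and $\sqrt{T/B}$. We also identify the asymptotic leading constant. Learning to error $\epsilon$ in a fixed number $r$ of batches takes $\Theta(BK^{1/r}/\epsilon)$ samples. Both results hold whether or not batch sizes are chosen adaptively.

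## 1 Introduction

In multiclass classification with bandit feedback (Kakade et al., 2008; Daniely et al., 2015), a learner guesses the label of each instance and is told only whether the guess was right. We consider the stochastic realizable version. Instances $x_1,\dots,x_T$ are drawn independently from an unknown distribution on $\mathcal X$ and labeled by an unknown member of a class $\mathcal H\subseteq[K]^{\mathcal X}$. The learner aims either to make few mistakes along the way or to output an accurate classifier at the end.

The usual model lets the learner react to each bit of feedback immediately, which is often impossible. A clinical trial treats a whole cohort before any outcome is known. A deployed recommendation model serves many users before it is retrained. In such cases the number of *batches* is a resource alongside the number of samples. With bandit feedback, an outdated model is costly in two ways: it makes more mistakes, and it tests the wrong labels, which reduces the information available at the next update.

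This leads to the following question.

> *For a given concept class, how well can one learn from bandit feedback that arrives in only $r$ batches?*

Perchet et al. (2016) studied this question for two-armed bandits, and answers are now known for multi-armed, linear and smooth reward models. For general concept classes, existing results give isolated points on the tradeoff. Uniform guessing learns in one batch at $K$ times the full-information sample complexity (Daniely et al., 2015). With an optimal full-information learner, it gives $O(\sqrt T)$ mistakes in two batches. Hanneke et al. (2026b) attain the optimal sample complexity, up to logarithms, in about $\log K$ batches. To our knowledge, matching bounds as a function of $r$ were not known for either objective.

### 1.1 Overview of the Main Results

Let $\mathbf M_r(\mathcal H,T)$ be the minimax expected number of mistakes with $r$ batches whose sizes are fixed in advance. Its growth in $T$ is governed by one structure.

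A *fork* consists of a set of instances and a central hypothesis whose label at any one of these instances can be changed in **two** different ways, within $\mathcal H$, while its labels at the others stay the same. The *fork number* $\operatorname{fork}(\mathcal H)$ is the supremum of the sizes of forks. Requiring one alternative instead of two gives the star number of Hanneke and Yang (2015). We call $\mathcal H$ *non-degenerate* if two of its members agree at some instance and disagree at another.

**Theorem 1.1.** *Let $\mathcal H\subseteq[K]^{\mathcal X}$ be non-degenerate with finite Natarajan dimension, and fix $r\ge2$. As $T\to\infty$,*

$$
\mathbf M_r(\mathcal H,T)=\begin{cases}\Theta\big(T^{1/r}\big)&\text{if }\operatorname{fork}(\mathcal H)<\infty,\\[2pt]\Theta\big(T^{1/(\lfloor r/2\rfloor+1)}\big)&\text{if }\operatorname{fork}(\mathcal H)=\infty.\end{cases}
$$

The first rate is also the full-information rate. In the second case about half of the batches are lost, and $2k+1$ batches give the same rate as $2k$.

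Both cases contain natural classes. Nondecreasing maps from the line to $[K]$ have fork number at most $2K$. Affine three-class classifiers in the plane have infinite fork number, since any one of finitely many points on a circle can be cut off and given either of two new labels. When the Natarajan dimension is infinite, $\Omega(T)$ mistakes are unavoidable even with immediate full information.

We next let the class vary. We measure it by the bandit DS dimension $\operatorname{BDS}(\mathcal H)$ of Hanneke et al. (2026b), who showed that $\operatorname{BDS}(\mathcal H)/\epsilon$ is essentially the sample complexity under unrestricted adaptivity. Let $r^*(B,K,T,\rho)$ be the least $r$ such that $\mathbf M_r(\mathcal H,T)\le\rho B$ for every class with $K$ labels and $\operatorname{BDS}(\mathcal H)\le B$. For a sufficiently large absolute constant $C$, we work in the range

$$
2\le K\le B,\qquad (C\log T)^{10}\le\rho\le\sqrt{T/B}.\tag{$\star$}
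$$

The condition $K\le B$ is mild, since no instance admits more than $\operatorname{BDS}(\mathcal H)+1$ labels.

**Theorem 1.2.** *In the range $(\star)$, with absolute implied constants,*

$$
r^*(B,K,T,\rho)=\Theta\big(\log_\rho(T/B)\cdot\log_\rho(\rho K)\big).
$$

*If $\log_\rho K$, $\log_\rho(T/B)$ and $\log\rho/\log\log T$ all tend to infinity, then*

$$
r^*(B,K,T,\rho)=(2+o(1))\,\log_\rho(T/B)\cdot\log_\rho K .
$$

Thus the costs of a long horizon and of many labels multiply. For $K=B=\sqrt T$, a mistake bound of $B\log^{11}T$ takes $\Theta\big((\log T/\log\log T)^2\big)$ batches. Any schedule with $O(\log T)$ batches, including the usual doubling schedule, loses a factor $2^{\Omega(\sqrt{\log T})}$.

Finally, let $\mathbf m_r(\mathcal H,\epsilon)$ be the number of rounds needed to reach expected error $\epsilon$ in $r$ batches.

**Theorem 1.3.** *There is an absolute constant $c>0$ such that, for all integers $2\le K\le B$ and $r\ge1$ and all $0<\epsilon\le1/8$,*

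$$
\frac{c}{r^4}\cdot\frac{BK^{1/r}}{\epsilon}\ \le\ \sup_{\mathcal H}\ \mathbf m_r(\mathcal H,\epsilon)\ \le\ 3r^2\cdot\frac{BK^{1/r}}{\epsilon},
$$

*where the supremum is over classes with $K$ labels and $\operatorname{BDS}(\mathcal H)\le B$.*

Theorems 1.2 and 1.3 remain true if the learner chooses each batch size after seeing the earlier batches. For such learners and $r\ge3$, the rate $T^{1/r}$ is still attainable exactly when the fork number is finite, and the worst-case exponent is still $1/(\lfloor r/2\rfloor+1)$. We do not determine their exact exponent on every class of infinite fork number.

### 1.2 Overview of the Techniques

**Locating errors before exploring them.** Once the learner has a good predictor, exploring everywhere causes too many mistakes. Playing the predictor is cheap, and it gives full information about the binary question of where the predictor is wrong. We use one batch to learn this error set and explore inside it in the next. This delay produces the exponent $1/(\lfloor r/2\rfloor+1)$.

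**Forks.** If the fork number is finite, a labeled sample leaves at most two candidate labels on most instances. Bandit feedback reveals the label there, and the delay disappears. A large fork forces the delay: the learner cannot afford to test all of its points, and discovering the exceptional point leaves two possibilities for its label.

**Overlapping list reductions.** To handle many labels we use the list-shrinking step of Hanneke et al. (2026b), which guesses within a list and trains a shorter list on the successes. We run all levels of this reduction in every batch, each using the preceding level from the preceding batch. Shorter lists are allowed larger errors. When batches grow by a factor $\gamma$, level $i$ can therefore shrink its list by a factor $\gamma^i$. About $\sqrt{2\log_\gamma K}$ levels suffice, which gives the constant $2$ in Theorem 1.2.

**Lower bound.** Our hard labels are strings of digits, each a random linear function of higher dimension than the one before. Rare successes carry little information, so the later digits stay unpredictable, which in turn keeps successes rare. This limits the progress of one batch. Placing a copy of the construction at every probability scale forces the learner to repeat this work throughout the horizon.

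## 2 Related Work

**Batched Bandits.** Perchet et al. (2016) and Gao et al. (2019) established batch–regret tradeoffs for multi-armed bandits. Geometric schedules, and lower bounds that find a time interval with no update, come from this literature. Contextual models with linear or smooth rewards were treated by Han et al. (2020), Ruan et al. (2021), and Jiang and Ma (2024). These works concern noisy rewards, where $O(\log\log T)$ batches typically suffice for the minimax rate. Pacchiano et al. (2023) showed that non-adaptive data collection can be much more expensive than adaptive collection under general function approximation.

**Bandit Classification and List Learning.** Daniely and Helbertal (2013) and Filmus et al. (2024) study adversarial mistake bounds with immediate bandit feedback. In the PAC model, Hanneke et al. (2026b) introduced the bandit DS dimension and the ListCascade algorithm. Zhang et al. (2026) refined its analysis using the density theorem of Pabbaraju (2026). That theorem sharpens the characterizations of multiclass and list learning by Brukhim et al. (2022) and Charikar and Pabbaraju (2023). The upper bound in Theorem 1.3 is ListCascade with a different shrinking ratio, so the contribution of that theorem is its lower bound.

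**Active Learning.** Our learner for finite fork number adapts disagreement-based learning (Cohn et al., 1994). The region with at least three candidate labels replaces the disagreement region, and the fork number controls its mass as the star number does in the binary case (Hanneke, 2016).

## 3 Preliminaries

Throughout, $K\ge2$ is finite, logarithms are to base $2$ unless a base is shown, and the usual measurability conventions apply. A *problem* is a distribution $\mathcal D$ on $\mathcal X$ together with a target $h^*\in\mathcal H$.

**Definition 3.1 (Batched learner).** In round $t\in[T]$ the learner sees $x_t\sim\mathcal D$ and predicts $\hat y_t\in[K]$. The feedback for this round is $\mathbf 1\{\hat y_t=h^*(x_t)\}$. The rounds form at most $r$ consecutive batches, and the feedback of a batch is *released* after its last round. Predictions may depend on the instances so far, the released feedback, and a random seed.

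The schedule is *fixed* if the batch sizes are deterministic. It is *adaptive* if each size is chosen at the start of its batch from the information then available. A *checkpoint* is a round $t<T$ at which a batch ends, so there are at most $r-1$ checkpoints.

**Definition 3.2 (Optimal performance).** $\mathbf M_r(\mathcal H,T)$ is the infimum, over learners with a fixed schedule, of the worst-case expected number of mistakes. The quantity $\mathbf m_r(\mathcal H,\epsilon)$ is the least $T$ for which such a learner can output, after the last release, a predictor $g$ with $\mathbb E\,\mathcal D(g\ne h^*)\le\epsilon$ on every problem. The analogues for adaptive schedules are $\mathbf M_r^{\rm ad}\le\mathbf M_r$ and $\mathbf m_r^{\rm ad}\le\mathbf m_r$.

**Definition 3.3 (Fork).** Distinct instances $x_1,\dots,x_s$ form a fork with center $g\in\mathcal H$ if, for every $i$, there are $h_{i,1},h_{i,2}\in\mathcal H$ such that

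- both agree with $g$ at every $x_j$ with $j\ne i$, and
- the labels $g(x_i)$, $h_{i,1}(x_i)$ and $h_{i,2}(x_i)$ are pairwise distinct.

Appendix A recalls the Natarajan, graph, list DS and bandit DS dimensions. Their definitions give $L\cdot\operatorname{DS}_L\le\operatorname{BDS}\le(K-1)\operatorname{DS}_1$ for all $L\ge1$. We use two known results.

**Lemma 3.4** (Ben-David et al., 1995; Daniely and Shalev-Shwartz, 2014). *For every class,*

$$\operatorname{Nat}\le\operatorname{DS}_1\le\operatorname{Graph}\le5\operatorname{Nat}\cdot\log K.$$

An *$L$-list* is a map $\mu$ assigning exactly $L$ labels to every instance. Shorter lists are padded arbitrarily. For $Z\subseteq\mathcal X$, write

$$\operatorname{err}_Z(\mu)=\mathcal D\{x\in Z:h^*(x)\notin\mu(x)\}.$$

**Lemma 3.5** (Pabbaraju, 2026, building on Hanneke et al., 2026a). *Given $n\ge0$ labeled i.i.d. examples from any problem, the one-inclusion list algorithm returns an $L$-list $\mu$ with*

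$$\mathbb E\operatorname{err}_{\mathcal X}(\mu)\le\frac{\operatorname{DS}_L(\mathcal H)}{n+1}.$$

For binary classes and $L=1$, this is the bound $\operatorname{VC}/(n+1)$ of Haussler et al. (1994). We also use the elementary inequality

$$
\mathbb E\frac1{N+1}\le\frac1{np}\qquad\text{for }N\sim\operatorname{Bin}(n,p).\tag{1}
$$

## 4 Algorithm and Analysis

We first state three theorems that together imply Theorems 1.1–1.3 and the claims about adaptive schedules. Put $k=\lfloor r/2\rfloor$. In the range $(\star)$, put

$$
\lambda=\log T,\qquad\kappa=\log K,\qquad\tau=\log(T/B),\qquad\beta=\log\rho .
$$

**Theorem 4.1 (Upper bounds).** *Let $\operatorname{BDS}(\mathcal H)\le B$, where $1\le B<\infty$.*

1. $\mathbf M_r(\mathcal H,T)\le2r\big(1+K(\operatorname{fork}(\mathcal H)+B)\big)T^{1/r}$.
2. $\mathbf M_r(\mathcal H,T)\le42\,rKB\,T^{1/(k+1)}$.
3. *In the range $(\star)$, let $\beta'=\beta-\log(4\cdot10^4\lambda^5)$, so that $\beta'\ge\beta/2$. Then $\mathbf M_r(\mathcal H,T)\le\rho B$ for $r=\lceil\tau(2\kappa+12\beta')/\beta'^2\rceil$.*
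4. $\mathbf m_r(\mathcal H,\epsilon)\le3r^2BK^{1/r}/\epsilon$ *for $0<\epsilon\le1$.*

**Theorem 4.2 (Lower bounds in the horizon).** *Write $\phi_r(a)=(T^{1/a}-1)/(64r^2)-1$.*

1. *If $\mathcal H$ is non-degenerate, then $\mathbf M^{\rm ad}_r(\mathcal H,T)\ge(T^{1/r}-2)/(8r)$.*
2. *If $\operatorname{fork}(\mathcal H)=\infty$, then $\mathbf M_r(\mathcal H,T)\ge\phi_r(k+1)$.*
3. *If $\operatorname{fork}(\mathcal H)=\infty$ and $r\ge3$, then $\mathbf M^{\rm ad}_r(\mathcal H,T)\ge\phi_r(r-1)$.*
4. *If $\mathcal H$ consists of all maps $\mathbb N\to[3]$ that differ from the constant $1$ on at most $k+1$ points, then $\mathbf M^{\rm ad}_r(\mathcal H,T)\ge\phi_r(k+1)$.*

**Theorem 4.3 (Lower bounds in the number of labels).** *Each of the following holds for some class with $K$ labels and $\operatorname{BDS}(\mathcal H)\le B$.*

1. *In the range $(\star)$, the bound $\mathbf M^{\rm ad}_r(\mathcal H,T)\le\rho B$ implies $r=\Omega(\tau(\kappa+\beta)/\beta^2)$. In the limit of Theorem 1.2, it implies $r\ge(2-o(1))\tau\kappa/\beta^2$.*
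2. *In the range of Theorem 1.3, $\mathbf m^{\rm ad}_r(\mathcal H,\epsilon)=\Omega\big(BK^{1/r}/(r^4\epsilon)\big)$.*

Parts 2 and 3 of Theorem 4.1 use the following algorithm. All training is done with Lemma 3.5, and the algorithm stops when round $T$ is complete.

> **Algorithm 1: LocateAndShrink**
>
> **Input:** list sizes $K=L_0\ge\dots\ge L_J=1$ and positive integers $n_0,\dots,n_r$.
>
> Set $Z_0=\mathcal X$, and set $\mu_{s,0}\equiv[K]$ for all $s$. Let $\mu_{0,i}$ be an arbitrary $L_i$-list. Write $g_s(x)$ for the only label in $\mu_{s,J}(x)$.
>
> **For** each batch $s=1,\dots,r$:
>
> 1. *Locate.* For $n_s$ rounds, predict $g_{s-1}(x)$.
> 2. *Explore.* For each $i\in[J]$, spend $n_{s-1}$ rounds as follows. If $x\in Z_{s-1}$, predict uniformly from $\mu_{s-1,i-1}(x)$. Otherwise predict $g_{s-2}(x)$.
> 3. Receive the feedback of the batch.
> 4. Train on the rounds of step 1 with the binary class $\{\mathbf 1\{h\ne g_{s-1}\}:h\in\mathcal H\}$. Let $Z_s$ be the set on which the result predicts $1$.
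> 5. For each $i\in[J]$, train an $L_i$-list on the correctly guessed instances in $Z_{s-1}$ from part $i$ of step 2. Let $\mu_{s,i}$ equal this list on $Z_{s-1}$. Elsewhere, let it be any $L_i$-list containing $g_{s-2}(x)$.

Since $Z_0=\mathcal X$, the predictor $g_{-1}$ is never used.

### 4.1 Proof of Theorem 4.1

We begin with the list-shrinking step of Hanneke et al. (2026b), stated in expectation and restricted to a region.

**Lemma 4.4.** *Fix $Z\subseteq\mathcal X$ and an $L$-list $\mu$. For $n$ rounds, predict uniformly from $\mu(x)$ whenever $x\in Z$. Train an $L'$-list $\mu'$ on the correctly guessed instances in $Z$. Then*

$$
\mathbb E\operatorname{err}_Z(\mu')\le\operatorname{err}_Z(\mu)+\frac{L\cdot\operatorname{DS}_{L'}(\mathcal H)}{n}.
$$

*Proof.* Let $A=\{x\in Z:h^*(x)\in\mu(x)\}$ and $p=\mathcal D(A)$. We may assume $p>0$. Each instance in $A$ is guessed correctly with probability exactly $1/L$. The training sample therefore has size $N\sim\operatorname{Bin}(n,p/L)$, and given $N$ it is i.i.d. from $\mathcal D$ conditioned on $A$. By Lemma 3.5 and (1),

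$$\mathbb E\operatorname{err}_A(\mu')\le p\cdot\operatorname{DS}_{L'}(\mathcal H)\cdot\frac{L}{np}.$$

The rest of $Z$ has mass $\operatorname{err}_Z(\mu)$. ∎

Put $G=5B\log K$, which bounds the graph dimension by Lemma 3.4. For Algorithm 1, let $e_{s,i}=\mathbb E\operatorname{err}_{\mathcal X}(\mu_{s,i})$.

**Lemma 4.5.** *For $s\ge1$ and $i\in[J]$,*

$$
e_{s,i}\le e_{s-1,i-1}+\frac{L_{i-1}\operatorname{DS}_{L_i}(\mathcal H)+G}{n_{s-1}}.\tag{2}
$$

*The expected number of mistakes of Algorithm 1 is at most*

$$
Jn_0+rJG+(J+1)\sum_{s=1}^rn_s\,e_{s-1,J}.\tag{3}
$$

*Proof.* Let $E_s=\{x:g_s(x)\ne h^*(x)\}$. Given the earlier batches, step 1 of batch $s$ supplies an i.i.d. sample labeled by membership in $E_{s-1}$. The binary class in step 4 has VC dimension at most $G$. Hence

$$
\mathbb E\,\mathcal D(Z_s\,\triangle\,E_{s-1})\le G/n_s\qquad(s\ge1).\tag{4}
$$

Inside $Z_{s-1}$, Lemma 4.4 bounds the error of $\mu_{s,i}$. For $s\ge2$, its errors outside $Z_{s-1}$ lie in $E_{s-2}\setminus Z_{s-1}$, whose expected mass is at most $G/n_{s-1}$ by (4). This proves (2).

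Step 1 of batch $s$ makes $n_se_{s-1,J}$ mistakes in expectation. Step 2 makes at most $Jn_0$ mistakes when $s=1$. For $s\ge2$, it errs only on $Z_{s-1}\cup E_{s-2}$, so by (4) it makes at most $J(n_{s-1}e_{s-2,J}+G)$ mistakes in expectation. Summing gives (3). ∎

*Proof of Theorem 4.1.*

**Part 1.** Use batch sizes $n_s=\lceil T^{s/r}\rceil$. Each batch starts with a labeled sample $S$, initially empty, and produces the sample for the next batch. Let $g$ be the predictor trained on $S$. Let $V(x)$ be the set of labels given to $x$ by hypotheses consistent with $S$.

- If $|V(x)|\ge3$, guess uniformly from $[K]$, and keep the example if the guess is correct.
- If $|V(x)|\le2$, guess a member of $V(x)$, choosing $g(x)$ when possible. The feedback determines the label. Keep the example with probability $1/K$.

Every example is kept with probability $1/K$. So batch $s$ produces an i.i.d. sample from the problem, of size $\operatorname{Bin}(n_s,1/K)$.

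Among $N+1$ labeled examples, consider those for which the other $N$ leave at least three candidate labels. Their instances form a fork with center $h^*$. By exchangeability, given $|S|=N$, a new instance has $|V(x)|\ge3$ with probability at most $\operatorname{fork}(\mathcal H)/(N+1)$.

A mistake requires $|V(x)|\ge3$ or $g(x)\ne h^*(x)$. By Lemma 3.5 and (1), each round of batch $s+1$ is a mistake with probability at most $K(\operatorname{fork}(\mathcal H)+B)/n_s$. Both $n_1$ and $n_{s+1}/n_s$ are at most $2T^{1/r}$, and the claim follows.

**Part 2.** Run Algorithm 1 with $J=1$, $\gamma=T^{1/(k+1)}$ and $n_s=\lceil\gamma^{\lfloor s/2\rfloor+1}\rceil$. Then $n_r\ge T$, so the batches cover the horizon.

Put $A=KB+G\le6KB$. Since $e_{s,0}=0$, inequality (2) gives $e_{s,1}\le A/n_{s-1}$. For $s\ge2$ we obtain

$$n_se_{s-1,1}\le An_s/n_{s-2}\le2A\gamma,$$

and $n_0=n_1\le2\gamma$. Therefore (3) is at most $7rA\gamma$.

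**Part 3.** Let $\theta=\beta'^2/(2\kappa+12\beta')$ and $\gamma=2^\theta$, so that $r=\lceil\tau/\theta\rceil$. Let $J$ be the least positive integer with $\gamma^{J(J+1)/2}\ge K$. Run Algorithm 1 with

$$
L_i=\big\lceil K\gamma^{-i(i+1)/2}\big\rceil,\qquad n_s=\lceil2G\gamma^{s+1}\rceil .
$$

Again $n_r\ge T$. Since $L_{i-1}\le2\gamma^iL_i$, the numerator in (2) is at most $2\gamma^iB+G\le2G\gamma^i$. Thus $e_{s,i}\le e_{s-1,i-1}+\gamma^{i-s}$. Starting from $e_{s,0}=0$ and $e_{0,i}\le1$, induction gives

$$
e_{s,i}\le i\,\gamma^{i-s}.
$$

Consequently $n_se_{s-1,J}\le3GJ\gamma^{J+2}$, and (3) is at most $10rJ^2G\gamma^{J+2}$.

The choice of $J$ gives $J\le1+\sqrt{2\kappa/\theta}$. With $u=2\kappa/(2\kappa+12\beta')\in[0,1]$, we get

$$
(J+2)\theta\le3\theta+\sqrt{2\kappa\theta}=\beta'\Big(\frac{1-u}4+\sqrt u\Big)\le\beta'.
$$

Also $1/\theta\le14\lambda$, so $r\le15\lambda^2$ and $J\le7\lambda$, while $G\le5B\lambda$. The expected number of mistakes is therefore at most $4\cdot10^4\lambda^5B\,2^{\beta'}=\rho B$.

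**Part 4.** Start from the full list and apply Lemma 4.4 once per batch, with $Z=\mathcal X$, $L_i=\lceil K^{1-i/r}\rceil$ and $n=\lceil2rBK^{1/r}/\epsilon\rceil$. Since $L_{i-1}\le2K^{1/r}L_i$, each batch adds at most $\epsilon/r$ to the expected error. The last list has size one. ∎

### 4.2 Proof of Theorem 4.2

When we compare runs with different targets, we give them the same instances and the same seed. The next lemma says that a rare instance with one alternative label forces one checkpoint, while a large fork forces two.

**Lemma 4.6.** *Consider a learner with a possibly adaptive schedule that makes at most $R$ expected mistakes on every problem. Let $\mathcal D$ have finite support, let $g\in\mathcal H$, and let $0\le a<b\le T$ be integers. For $p>0$, put*

$$\Delta=pa+\frac{4(R+1)}{pb}.$$

1. *Suppose that $\mathcal D(x)=p$ and that some $h\in\mathcal H$ differs from $g$, on the support, exactly at $x$. Under target $g$, the probability that $(a,b)$ contains no checkpoint is at most $\Delta$.*
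2. *Suppose that $x_1,\dots,x_N$ are distinct and each has mass $p$. Suppose that $h_{i,1},h_{i,2}\in\mathcal H$ differ from $g$ and from each other, on the support, exactly at $x_i$. Under a uniformly random target $h_{i,c}$, the probability that $(a,b)$ contains fewer than two checkpoints is at most $\Delta+R/N$.*

*Proof.* Take two targets that disagree at an instance of mass $p$. If their runs make the same predictions through round $b$, then each occurrence of this instance in the first $b$ rounds is a mistake in at least one run. By Chebyshev's inequality, there are fewer than $pb/2$ occurrences with probability at most $4/(pb)$. By Markov's inequality, the two runs together make at least $pb/2$ mistakes with probability at most $4R/(pb)$. Hence

$$
\Pr[\text{the two runs predict identically through round }b]\le\frac{4(R+1)}{pb}.\tag{5}
$$

For part 1, the instance $x$ is absent from the first $a$ rounds except with probability $pa$. If it is absent and the run for $g$ has no checkpoint in $(a,b)$, then the runs for $g$ and $h$ predict identically through round $b$. Now apply (5).

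For part 2, let $A_i$ be the event that $x_i$ is absent from the first $a$ rounds and that the run for $g$ never errs on $x_i$. The average of $1-\Pr[A_i]$ over $i$ is at most $pa+R/N$.

On $A_i$, the runs for $g$, $h_{i,1}$ and $h_{i,2}$ have the same schedule and predictions through the batch containing round $a+1$. Throughout this period they predict $g(x_i)$ at $x_i$, which is wrong for both alternatives. The runs for $h_{i,1}$ and $h_{i,2}$ therefore receive the same feedback, and they also agree throughout the following batch. If either has fewer than two checkpoints in $(a,b)$, they predict identically through round $b$. Apply (5) and average over $i$. ∎

*Proof of Theorem 4.2.* Let $R$ be the worst-case expected number of mistakes of the learner.

**Part 1.** Let $h,h'\in\mathcal H$ agree at $x_0$ and disagree at $x_1$. Put $\Lambda=\lfloor T^{1/r}\rfloor$ and $a_j=\Lambda^j-1$. Consider the run in which every instance equals $x_0$. For some $j\in\{0,\dots,r-1\}$, this run has no checkpoint in $(a_j,a_{j+1}]$ with probability at least $1/r$ over the seed.

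Give $x_1$ mass $p=1/(2\Lambda^j)$ and give $x_0$ the rest. Independently of the seed, the first $a_j$ instances all equal $x_0$ with probability at least $1/2$. When both events occur, the runs for $h$ and $h'$ predict identically through round $a_{j+1}$. Neither event depends on the instances after round $a_j$. Hence

$$
2R\ge\frac{p\,(a_{j+1}-a_j)}{2r}=\frac{\Lambda-1}{4r}.
$$

**A distribution for parts 2–4.** Put

$$
\eta=\frac1{4r},\qquad\Lambda=\Big\lceil\frac{4(R+1)}{\eta^2}\Big\rceil,\qquad N=\Big\lceil\frac{R+1}\eta\Big\rceil.
$$

Take a fork of size $2+rN$ with center $g$. Let group $0$ consist of one point, and let groups $1,\dots,r$ have $N$ points each. Give each point of group $j$ mass $\eta\Lambda^{-j}$. These masses sum to at most $\eta+2N\eta/\Lambda\le2\eta$. Give the remaining mass to the last point of the fork.

Define the windows $I_0=(0,\Lambda)$ and $I_j=(\Lambda^j,\Lambda^{j+1})$ for $j\ge1$. When Lemma 4.6 is applied to group $j$ and window $I_j$, we have $\Delta\le2\eta$ and $R/N\le\eta$. Moreover, $T<\Lambda^a$ implies $R\ge\phi_r(a)$. In each part it therefore suffices to rule out $T\ge\Lambda^a$ for the stated value of $a$.

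**Part 2.** Suppose $T\ge\Lambda^{k+1}$. The schedule is deterministic, and the bounds of Lemma 4.6 are below one. So $I_0$ contains a checkpoint, and each of $I_1,\dots,I_k$ contains two. This gives $2k+1\ge r$ checkpoints, a contradiction.

**Part 3.** Suppose $T\ge\Lambda^{r-1}$. Under target $g$, each of $I_0,\dots,I_{r-3}$ contains a checkpoint except with probability $2\eta$. Under a random alternative from group $r-2$, the window $I_{r-2}$ contains two checkpoints except with probability $3\eta$. The two runs agree through round $\Lambda^{r-2}$ except with probability $\eta$. These failure probabilities sum to $2r\eta<1$, so some run has $r$ checkpoints, a contradiction.

**Part 4.** Take $g\equiv1$ and suppose $T\ge\Lambda^{k+1}$. Draw a target as follows: independently in each of groups $1,\dots,k$, give one uniformly random point a uniformly random label from $\{2,3\}$.

Part 1 of Lemma 4.6 applies to $I_0$ for every such target. Part 2 applies to $I_j$ after conditioning on the choices in the other groups. The failure probabilities sum to at most $3\eta(k+1)<1$. So some run has $2k+1\ge r$ checkpoints, a contradiction. ∎

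### 4.3 Proof of Theorem 4.3

Both bounds use the following *block*. Its parameters are a power of two $q\ge2$ and integers $J\ge0$ and $m\ge1$. Put

$$m_j=mq^j\quad(0\le j\le J),\qquad d_j=5Jm_{j-1}\quad(1\le j\le J).$$

An instance is a tuple $(v_1,\dots,v_J,u)$ with $v_j\in\mathbb F_q^{d_j}$ and $u\in[4m_J]$. A hypothesis consists of vectors $w_j\in\mathbb F_q^{d_j}$ and a table $f:[4m_J]\to\{0,1\}$. It assigns the label

$$
\big(\langle w_1,v_1\rangle,\dots,\langle w_J,v_J\rangle,\,f(u)\big).
$$

There are $2q^J$ labels. Let $\mathcal H_\ell$ be the class formed by $\ell$ blocks on disjoint domains, with all combinations of their hypotheses, together with one extra instance whose label is fixed.

**Lemma 4.7.** $\operatorname{BDS}(\mathcal H_\ell)\le10\,\ell\,(J+1)^2mq^J$.

Fix $\eta\in(0,1/8]$ and put

$$
\nu=\frac{\eta\,mq^J}{4(J+1)^2}.
$$

The *weight* of a release of feedback after round $s$ is the least integer $\omega\ge0$ such that $s\le\nu q^\omega$. Informally, it bounds the number of new digits that the release can teach.

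**Lemma 4.8.** *Run a learner for $n$ rounds on one block, with independent uniform instances and a uniform target. Its predictions and release times may depend on its seed, the instances so far, and the feedback already released. Let $\alpha$ be the probability that the releases preceding round $n$ have total weight at most $J$. Then each of the $n$ rounds is a mistake with probability at least $\frac38(\alpha-\eta)$.*

Both lemmas are proved in Appendix B.

We will apply Lemma 4.8 to one block of $\mathcal H_\ell$, with a uniformly random target. To do so, condition on the rounds at which instances of that block arrive, and regard all other instances and the targets of all other blocks as part of the seed. This produces a learner of the kind described in the lemma. Each of its releases comes from a distinct batch end of the original learner.

*Proof of Theorem 4.3.*

**Part 1.** First suppose $B<10\lambda^3$. Then $K\le B\le\rho$, so $\kappa\le\beta$, and it suffices to prove $r\ge\lambda/(3\beta)$. This is clear if $r>\lambda$. Otherwise, apply Theorem 4.2(1) to the class of all binary functions on two points. It gives $T^{1/r}\le8\lambda\rho^2+2\le\rho^3$, as required. This case does not occur in the limit of Theorem 1.2.

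Now let $B_0=B/(10\lambda^3)\ge1$. Choose

$$
q=2,\qquad\eta=1/\lambda,\qquad J=\lfloor\log\min\{K/2,B_0\}\rfloor,\qquad m=\lfloor B_0/2^J\rfloor,
$$

$$
n=\lceil3\rho B\lambda\rceil,\qquad\ell=\lfloor\log(T/(n\lambda))\rfloor .
$$

Since $J+1\le\lambda$ and $\ell\le\lambda$, Lemma 4.7 gives $\operatorname{BDS}(\mathcal H_\ell)\le B$. The class uses at most $K$ labels. Also

$$
J+1\ge\kappa-\log(10\lambda^3),\qquad\ell\ge\tau-\beta-\log(8\lambda^2),\qquad\nu\ge\frac{B}{80\lambda^6}.\tag{6}
$$

Give block $i\in[\ell]$ mass $2^{-i}$, spread uniformly, and give the extra instance the rest. If $\mathbf M_r^{\rm ad}(\mathcal H_\ell,T)\le\rho B$, some $r$-batch learner makes at most $\frac98\rho B$ expected mistakes on every problem. Run it on a uniformly random target.

*Each block requires total weight $J+1$.* Put $a_i=n\lambda2^i\le T$. Call the arrival pattern of block $i$ *regular* if

- the block appears at least $n$ times in the first $a_i$ rounds, and
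- for every $t$, it appears at most $\lambda2^{-i}t$ times in the first $t$ rounds.

Each condition fails with probability at most $1/\lambda$. For the first, apply Markov's inequality to the time of the $n$th arrival. For the second, apply Doob's maximal inequality to the empirical frequencies, which form a nonnegative reverse martingale with mean $2^{-i}$.

Define

$$
\omega_i(t)=\max\big\{0,\lceil\log(\lambda2^{-i}t/\nu)\rceil\big\},\qquad W_i=\sum_{\text{checkpoints }t\le a_i}\omega_i(t).
$$

For a regular pattern, the releases preceding the $n$th instance of block $i$ have total weight at most $W_i$. Apply Lemma 4.8 and average over regular patterns to get

$$
\frac98\rho B\ge\frac{3n}8\Big(\Pr[\text{regular and }W_i\le J]-\frac1\lambda\Big).
$$

The probability on the right is thus at most $2/\lambda$, and

$$
\Pr[W_i\ge J+1]\ge1-4/\lambda.\tag{7}
$$

*Each checkpoint supplies limited weight.* For $t\le a_i$, inequality (6) gives

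$$
\omega_i(t)\le z:=\lceil\log(n\lambda^2/\nu)\rceil\le\beta+\log(640\lambda^9).
$$

For fixed $t$, the positive values of $\omega_i(t)$ are distinct as $i$ varies. A checkpoint therefore contributes to at most $z$ of the sums $W_i$, and it contributes at most $z(z+1)/2$ in total. Taking expectations and using (7),

$$
r\ge\Big(1-\frac4\lambda\Big)\max\Big\{\frac\ell z,\ \frac{2\ell(J+1)}{z(z+1)}\Big\}.\tag{8}
$$

In the range $(\star)$ we have $\ell\ge\tau/4$ and $z+1\le2\beta$. If $\kappa\ge\beta$, we also have $J+1\ge\kappa/2$. Using the first term of (8) when $\kappa<\beta$ and the second otherwise gives $r=\Omega(\tau(\kappa+\beta)/\beta^2)$.

In the limit of Theorem 1.2, we have $\ell\ge(1-o(1))\tau$, $J+1\ge(1-o(1))\kappa$ and $z+1\le(1+o(1))\beta$. The second term of (8) then gives the constant $2$.

**Part 2.** Suppose first that $10(r+1)^22^r\le K$. Let $q$ be the largest power of two with $10(r+1)^2q^r\le K$. Then $q\ge K^{1/r}/80$. Take $\mathcal H_1$ with

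$$
J=r,\qquad\eta=\frac18,\qquad m=\Big\lfloor\frac{B}{10(r+1)^2q^r}\Big\rfloor\ge1 .
$$

This class has at most $K$ labels and bandit DS dimension at most $B$. Moreover, $\nu\ge B/(640(r+1)^4)$.

Give the block mass $8\epsilon$, spread uniformly, and suppose $T\le\nu q/(16\epsilon)$. With probability at least $1/2$, at most $\nu q$ training instances come from the block. For any such arrival pattern, there are at most $r=J$ releases, each of weight at most one.

Treat the evaluation of the output on a new block instance as one more round. Lemma 4.8 applies with $\alpha=1$ and gives error at least $21/64$ on the block. The overall expected error is at least

$$\frac12\cdot8\epsilon\cdot\frac{21}{64}>\epsilon.$$

Hence $\mathbf m_r^{\rm ad}(\mathcal H_1,\epsilon)>\nu q/(16\epsilon)$, which is the claimed bound.

In the remaining case $K^{1/r}<80$, and the standard full-information bound suffices. Take all binary functions on $B$ points and a uniform target. Spread mass $8\epsilon$ evenly over $B-1$ points and put the rest on the last. If $T\le(B-1)/(16\epsilon)$, each of the $B-1$ points is unseen with probability at least $1/2$. The expected error is then at least $2\epsilon$. ∎

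## 5 Conclusion and Future Directions

With a fixed schedule, the fork number determines whether bandit feedback retains the full-information rate or loses about half of the batches. In the worst case, the number of labels multiplies the number of batches needed for a given mistake bound by $\Theta(\log_\rho(\rho K))$. It multiplies the $r$-batch sample complexity by $\Theta(K^{1/r})$ for fixed $r$.

Three questions remain. For adaptive schedules, $r\ge3$ and infinite fork number, our results place the exponent between $1/(r-1)$ and $1/(\lfloor r/2\rfloor+1)$, but do not identify it for each class. Theorems 1.2 and 1.3 are tight over classes of a given dimension, and a description of the dependence on $K$ for each individual class is open. Finally, it would be useful to know whether the dichotomy of Theorem 1.1 survives bounded label noise.

## A Definitions

Let $S=(x_1,\dots,x_d)$ be a sequence of instances, and let $\mathcal H|_S\subseteq[K]^d$ be the set of label patterns of $\mathcal H$ on $S$. Two patterns are *$i$-neighbors* if they differ at coordinate $i$ and nowhere else. For positive integers $N_1,\dots,N_d$, say that $S$ *supports* $(N_1,\dots,N_d)$ if there is a nonempty $F\subseteq\mathcal H|_S$ in which every pattern has at least $N_i$ distinct $i$-neighbors, for every $i$.

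- The *list DS dimension* $\operatorname{DS}_L(\mathcal H)$ is the supremum of the lengths of sequences supporting $(L,\dots,L)$ (Charikar and Pabbaraju, 2023).
- The *bandit DS dimension* $\operatorname{BDS}(\mathcal H)$ is the supremum of $\sum_iN_i$ over all supported tuples (Hanneke et al., 2026b).
- The *Natarajan dimension* $\operatorname{Nat}(\mathcal H)$ is the supremum of the lengths of sequences $S$ for which $\mathcal H|_S$ contains a product of two-element sets.
- The *graph dimension* $\operatorname{Graph}(\mathcal H)$ is the supremum, over $g:\mathcal X\to[K]$, of the VC dimension of $\{\mathbf 1\{h\ne g\}:h\in\mathcal H\}$.

An empty supremum is zero.

## B Deferred Proofs

### B.1 Proof of Lemma 4.7

Suppose that $(x_1,\dots,x_d)$ supports $(N_1,\dots,N_d)$ with witness $F$. The extra instance has only one label, so it is not among the $x_i$. Fix a hypothesis $h$ whose pattern lies in $F$.

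Regard the table bit as digit $J+1$. Let $j(i)$ be the first digit in which some $i$-neighbor of $h$ in $F$ differs from $h$ at $x_i$. If $j(i)=j\le J$, then $N_i\le2q^{J-j+1}$. If $j(i)=J+1$, then $N_i=1$.

Fix a block and a digit $j\le J$, and consider the indices $i$ in that block with $j(i)=j$. For each one, take a neighbor that changes digit $j$ at $x_i$, and subtract the vector $w_j$ of $h$ from that of the neighbor. The difference has nonzero inner product with the $j$th vector of $x_i$. It has zero inner product with the $j$th vector of every other instance under consideration. The $j$th vectors of these instances are therefore linearly independent, so there are at most $d_j$ such indices.

Likewise, the indices in the block with $j(i)=J+1$ have distinct table positions, so there are at most $4m_J$ of them. One block thus contributes at most

$$
\sum_{j=1}^J5Jmq^{j-1}\cdot2q^{J-j+1}+4mq^J=(10J^2+4)\,mq^J
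$$

to $\sum_iN_i$. Summing over the blocks proves the lemma. ∎

### B.2 Proof of Lemma 4.8

Call a round a *match* if the first $J$ digits of the prediction are all correct. When $J=0$, every round is a match. The feedback of a round is determined by its instance, its prediction, whether it is a match, and, if it is, the entry $f(u)$. Call round $s$ *$j$-poor* if at most $m_j$ of the rounds released before it are matches.

**Step 1: poor rounds rarely match.** We show that, for $0\le j\le J$ and $s\le\min\{n,\nu q^J\}$,

$$
\Pr[\text{round }s\text{ is a }j\text{-poor match}]\le2q^{j-J}.\tag{9}
$$

The proof is the collision calculation behind the leftover hash lemma (Impagliazzo et al., 1989). The case $j=J$ is trivial, so let $j<J$.

Condition on the seed, the first $s-1$ instances, the table $f$, and $w_1,\dots,w_j$. The tuple $w=(w_{j+1},\dots,w_J)$ remains uniform. Partition its possible values into cells according to the set of matches released before round $s$. By induction over the releases, this set determines the learner's entire view before round $s$.

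Let $Q$ be the number of cells on which round $s$ is $j$-poor. It is at most the number of subsets of $[s]$ of size at most $m_j$. That number is at most $(es/m_j)^{m_j}$ if $m_j\le s$, and at most $2^{m_j}$ otherwise. Since $es\le mq^{2J}$, in both cases

$$
Q\le q^{2Jm_j}.
$$

Put $L=q^{J-j}$. For an instance $x$, let $w(x)\in\mathbb F_q^{J-j}$ denote digits $j+1,\dots,J$ of its label. For a cell $A$, write

$$P_A=\Pr[w\in A],\qquad P_A(x,y)=\Pr[w\in A,\ w(x)=y].$$

Let $w'$ be an independent copy of $w$. If $w_i\ne w_i'$ for all $i>j$, then $w(x)=w'(x)$ with probability exactly $1/L$ over a uniform $x$. For any fixed $w$, the probability that $w_i'=w_i$ for some $i>j$ is at most $Jq^{-d_{j+1}}$. Hence

$$
\begin{aligned}
\mathbb E_x\sum_y\Big(P_A(x,y)-\frac{P_A}L\Big)^2
&=\Pr[w,w'\in A,\ w(x)=w'(x)]-\frac{P_A^2}L\\
&\le P_A\,Jq^{-d_{j+1}}.
\end{aligned}
$$

It follows that

$$\mathbb E_x\max_yP_A(x,y)\le \frac{P_A}{L}+\sqrt{P_AJq^{-d_{j+1}}}.$$

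On each cell, the prediction in round $s$ is a function of the new instance alone. Summing over the $j$-poor cells and applying the Cauchy–Schwarz inequality bounds the probability in (9) by

$$
\frac1L+\sqrt{QJq^{-d_{j+1}}}\le q^{j-J}+\sqrt{Jq^{-3Jm_j}}\le2q^{j-J}.
$$

**Step 2: releases of small total weight contain few matches.** For integers $j,\omega\ge0$ with $j+\omega\le J$, let $Y_{j,\omega}$ count the $j$-poor matches among rounds $s\le\min\{n,\nu q^\omega\}$. By (9),

$$
\mathbb E\,Y_{j,\omega}\le2\nu q^{j+\omega-J}=\frac{\eta\,m_{j+\omega}}{2(J+1)^2}.
$$

By Markov's inequality and a union bound, with probability at least $1-\eta$ we have $Y_{j,\omega}\le m_{j+\omega}/2$ for all these pairs. Assume this event.

We claim that if the releases up to and including one after round $s$ have total weight $W\le J$, then rounds $1,\dots,s$ contain at most $m_W$ matches. We use induction over the releases. Let $\omega$ be the weight of the latest release, and note that weights do not decrease with time.

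- If $\omega=0$, then $W=0$ and $s\le\nu$. By induction, all rounds through $s$ are $0$-poor. They contain at most $Y_{0,0}\le m_0$ matches.
- If $\omega\ge1$, then by induction at most $m_{W-\omega}\le m_W/2$ matches were released earlier. The newly released rounds are therefore $(W-\omega)$-poor. Since $s\le\nu q^\omega$, they contain at most $Y_{W-\omega,\omega}\le m_W/2$ matches.

This proves the claim. In particular, with probability at least $\alpha-\eta$, all $n$ rounds are $J$-poor.

**Step 3: a $J$-poor round is often a mistake.** Fix a round $s$, and condition on the seed, the first $s-1$ instances, and $w_1,\dots,w_J$. Simulate the learner up to round $s$, reading an entry of $f$ only when a match at that table position is released. This simulation determines the learner's view and whether round $s$ is $J$-poor. The unread entries of $f$ remain independent uniform bits.

If round $s$ is $J$-poor, at most $m_J$ of the $4m_J$ entries have been read. The new instance then points to an unread entry with probability at least $3/4$. In that case the prediction is wrong with probability at least $1/2$. Together with Step 2, this shows that round $s$ is a mistake with probability at least $\frac38(\alpha-\eta)$. ∎
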